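# Asymptotic Size Zero or One: The Entropic Transport Two-Sample Test under Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the two-sample test of Ma, Liu and Zhuang (2026), based on entropic optimal transport (EOT) maps, extends beyond compactly supported data. We take $d\ge2$, fixed regularization, comparable sample sizes, and bootstrap multipliers with all moments finite. Under a multivariate Student null with $\nu>2$ degrees of freedom, there are three regimes. If $\nu>(d+5)/2$, the test has the correct asymptotic size. If $(d+1)/2<\nu<(d+5)/2$, the statistic diverges and has a stable limit after rescaling. With exponential multipliers and level at most $0.05$, its size and its power against contiguous alternatives then tend to zero. If $\nu<(d+1)/2$, the test rejects the true null with probability tending to one, for every level and every such multiplier law. Both failures persist when the reference distribution is replaced by $N$ random points, with $N$ at least proportional to the sample size.

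## 1 Introduction

### 1.1 Literature review on entropic maps with unbounded targets

Given independent samples from $P$ and $Q$ on $\mathbb R^d$, consider testing $H_0:P=Q$. Ma, Liu and Zhuang (2026) transport the uniform law on the unit ball to each sample and compare the two EOT maps in $L^2$. For compactly supported laws, they prove that the null limit is a Gaussian quadratic form, that a multiplier bootstrap calibrates it, and that the test has nontrivial local power. They leave open which tail conditions can replace compactness, although their simulations include Student data.

Their theory builds on the limit theorems of Goldfeld et al. (2024); see also González-Sanz, Loubes and Niles-Weed (2022). These results, like the parametric rates of Rigollet and Stromme (2025), assume compact supports. Werenski, Murphy and Aeron (2023) give slower rates for sub-Gaussian marginals. Gonzalez and Mena (2026) recover the parametric rate when one marginal is finitely supported and the other is sub-Gaussian. None of these results covers polynomial tails.

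Nonstandard limits are known in neighboring problems. Athreya (1987) and Knight (1989) show that the bootstrap law of an infinite-variance mean has a random limit. Extreme observations can dominate $L^2$ functionals of the univariate quantile process (del Barrio, Giné and Utzet, 2005). González-Sanz et al. (2026) show that unregularized transport quantiles have an influence function with infinite variance, caused by an interior singularity, and they conjecture heavy-tailed fluctuations. The failures found here arise at the boundary of the ball, with fixed regularization and finite variance.

### 1.2 Our contributions

Under the assumptions of Section 2, with $\nu>2$ denoting the tail index, we prove the following.

- For $\nu<(d+5)/2$ and $\nu\ne(d+1)/2$, we decompose the statistic and its bootstrap version into explicit nonlinear contributions of single observations.
- For $\nu<(d+1)/2$, the size tends to one for every admissible multiplier law. Hence no moment condition of fixed order makes the test valid in all dimensions.
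- For $(d+1)/2<\nu<(d+5)/2$, we derive a stable null limit. For exponential multipliers and $\alpha\le0.05$, the size tends to zero, and we find the exact detection rate for location shifts. It is slower than $n^{-1/2}$.
- With the exact uniform reference, $(d+5)/2$ moments suffice for validity at every non-Dirac law. By the preceding result, this exponent cannot be lowered.

### 1.3 The mechanism at a glance

The following description is informal. Put $a=(d+1)/2$. An observation at distance $t$ from the origin is coupled to a cap of the ball with volume about $t^{-a}$. While $t^a$ is much smaller than $n$, it acts linearly and adds about $t^{a+2}/n$ to the statistic. This explains the threshold $a+2$.

Once $t^a$ is much larger than $n$, that cap cannot hold the mass $1/n$. The observation fills a larger cap, on which the map nearly equals the observation itself. Multiplying its weight by $\xi$ now changes the volume of the perturbation instead of its height. The bootstrap therefore records $|\xi-1|$ in place of $(\xi-1)^2$, and it underestimates the statistic. Such observations are numerous exactly when $\nu<a$.

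Section 2 defines the test. Section 3 treats a single observation, and Section 4 states the asymptotic results. Section 5 specializes them to Student laws. All proofs are in the appendix.

## 2 Entropic optimal transport and the test

Throughout, $d\ge2$ and $a=(d+1)/2$. Let $U$ be the uniform law on the closed unit ball $\mathbb B$, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For a law $\mu$ on $\mathbb B$ and a law $S$ with finite second moment, let $\pi$ be the coupling of $\mu$ and $S$ that minimizes
$$\int\tfrac12|u-x|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes S).$$
The EOT map is $T_{\mu,S}(u)=\mathbb E_\pi[x\mid u]$.

Let $X_1,\dots,X_n\sim P$ and $X_{n+1},\dots,X_{n+m}\sim Q$ be independent, with empirical measures $P_n$ and $Q_m$. Set $w_i=1/n$ for $i\le n$ and $w_i=1/m$ otherwise. The measures $P_n^*$ and $Q_m^*$ give $X_i$ a weight proportional to a multiplier $\xi_i$, normalized within each sample. If all multipliers of a sample vanish, equal weights are used. Define
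$$\mathcal T=\frac{nm}{n+m}\|T_{\mu,P_n}-T_{\mu,Q_m}\|_\mu^2,$$
$$\mathcal T^*=\frac{nm}{n+m}\|(T_{\mu,P_n^*}-T_{\mu,P_n})-(T_{\mu,Q_m^*}-T_{\mu,Q_m})\|_\mu^2 .$$
Let $\mathbb P^*$ and $\mathbb E^*$ denote probability and expectation given the data and $\mu$. The test rejects when $\mathcal T$ exceeds the $(1-\alpha)$-quantile of $\mathcal T^*$ under $\mathbb P^*$. All other probability statements refer to the joint law of the data, $\mu$ and the multipliers.

**Assumption 2.1 (Design).** The parameter $\varepsilon>0$ is fixed, and $n/(n+m)\to\lambda\in(0,1)$. The multipliers are i.i.d., nonnegative and independent of the data. They have mean one, variance one and all moments finite.

**Assumption 2.2 (Reference).** Either $\mu=U$, or $\mu$ is the empirical measure of $N$ i.i.d. points from $U$, independent of everything else, with $\liminf N/n>0$.

**Assumption 2.3 (Polynomial tail).** For some $\nu>2$, the law $P$ has a density bounded by $C(1+|x|)^{-d-\nu}$, and $t^\nu P(|x|>t)\to c_P\in(0,\infty)$.

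**Remark 2.4.** Ma, Liu and Zhuang develop their theory for $\mu=U$ and multipliers with slightly more than two moments. Their default implementation uses $N=n$ and exponential multipliers. Assumption 2.3 holds for every elliptical Student law with $\nu>2$ degrees of freedom and nonsingular scatter matrix.

## 3 The contribution of one observation

For $x\in\mathbb R^d$ and $0\le w<1$, define the logistic profile
$$q_{x,w}(u)=\frac{z\,e^{u\cdot x/\varepsilon}}{1+z\,e^{u\cdot x/\varepsilon}},\qquad\text{where } z\ge0\text{ is chosen so that }\int q_{x,w}\,d\mu=w .$$
Put $q_{x,w}=1$ for $w\ge1$. We will show that a distant observation $x$ with weight $w$ perturbs the map by approximately $x\,q_{x,w}$. The next lemma shows that reweighting never overstates this perturbation on average.

**Lemma 3.1 (Reweighting inequality).** Let $\mu$ be any law on $\mathbb B$, let $0<w<1/2$, and let $\xi\ge0$ have mean one and variance one. Then, for every $x$,
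$$\mathbb E\|q_{x,\xi w}-q_{x,w}\|_\mu^2\le\|q_{x,w}\|_\mu^2 .$$

A profile linear in $w$ would give equality. The proof provides a quantitative deficit, and these deficits accumulate over the sample.

## 4 Asymptotic theory under polynomial tails

### 4.1 Decomposition of the statistic

Define
$$b_n=n^{(a+2-\nu)/\max(a,\nu)},\qquad G_i(t)=|X_i|^2\,\|q_{X_i,tw_i}-q_{X_i,w_i}\|_\mu^2 .$$

**Theorem 4.1 (Decomposition).** Suppose that Assumptions 2.1–2.3 and $H_0$ hold, with $2<\nu<a+2$ and $\nu\ne a$. Then $\mathcal T$ and $\mathcal T^*$ are $O_{\mathbb P}(b_n)$, and
$$\mathcal T=\frac{nm}{n+m}\sum_{i}G_i(0)+o_{\mathbb P}(b_n),\qquad 
\mathcal T^*=\frac{nm}{n+m}\sum_{i}G_i(\xi_i)+o_{\mathbb P}(b_n).$$

### 4.2 Asymptotic size one

**Theorem 4.2 (Rejection of a true null).** Suppose that Assumptions 2.1–2.3 and $H_0$ hold, with $2<\nu<(d+1)/2$. Then $\mathcal T/n^{(d+5-2\nu)/(d+1)}$ is bounded away from zero and infinity in probability, and $\mathbb P(\mathcal T^*\ge\mathcal T)\to0$. Consequently, for every $\alpha\in(0,1)$,
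$$\mathbb P(\text{the test rejects})\to1 .$$

### 4.3 Asymptotic size zero and local alternatives

**Theorem 4.3 (Stable null limit).** Suppose that Assumptions 2.1–2.3 and $H_0$ hold, with $\max\{2,(d+1)/2\}<\nu<(d+5)/2$. Put $\beta=2\nu/(d+5)$ and $\gamma_d=\sqrt\pi/\{2^d\,\Gamma(d/2+1)\}$. Then
$$\frac{\mathcal T}{(n+m)^{1/\beta-1}}\rightsquigarrow\frac{\gamma_d\,\lambda(1-\lambda)}{\varepsilon^{a}}\Big[c_P\big\{\lambda^{1-2\beta}+(1-\lambda)^{1-2\beta}\big\}\Big]^{1/\beta}\sum_{k\ge1}(E_1+\dots+E_k)^{-1/\beta},$$
where the $E_j$ are independent standard exponential variables. If the multipliers are exponential and $\alpha\le0.05$, then $\mathbb P(\text{the test rejects})\to0$.

**Corollary 4.4 (Loss of local power).** Let $P$ and the design be as in Theorem 4.3, with exponential multipliers and $\alpha\le0.05$. The power tends to zero along every sequence of alternatives contiguous to the null. If $Q$ is the translate of $P$ by $\Delta_n$, the power tends to zero or to one according as
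$$|\Delta_n|\,n^{1-(d+5)/(4\nu)}\to0\quad\text{or}\quad\to\infty .$$

### 4.4 Validity above the threshold

The last result shows that the failures stop at the exponent $(d+5)/2$. It does not require a density.

**Theorem 4.5 (Validity).** Suppose that Assumption 2.1 and $H_0$ hold, that $\mu=U$, and that $P$ is a non-Dirac law with $\int|x|^{(d+5)/2}dP<\infty$. Then $\mathcal T\rightsquigarrow\|\mathbb G\|_U^2$ for a nonzero centered Gaussian element $\mathbb G$ of $L^2(U;\mathbb R^d)$, and $\mathbb P(\text{the test rejects})\to\alpha$.

## 5 The Student example

For the elliptical Student law with five degrees of freedom, $\mu=U$, exponential multipliers and $\alpha=0.05$, the theorems give the following.

| Dimension | Order of $\mathcal T$ under $H_0$ | Limiting size |
|---|---|---|
| $d=2,3,4$ | $1$ | $0.05$ |
| $d=6,7,8$ | $n^{(d-5)/10}$ | $0$ |
| $d\ge10$ | $n^{(d-5)/(d+1)}$ | $1$ |

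The last two rows also hold with $N=n$ reference points.

Ma, Liu and Zhuang simulate a Student null with $\nu=5$ and $d=10$. With a data-dependent $\varepsilon$, they report sizes between $0.047$ and $0.057$ for $n\le2000$. This does not conflict with Theorem 4.2. The number of observations responsible for the failure is of order $n^{1-\nu/a}=n^{1/11}$, so the effect need not be visible at those sample sizes.

## 6 Conclusion and discussion

With the exact uniform reference, compact support can be relaxed to $(d+5)/2$ moments in the null theory of the EOT-map test, and no smaller exponent suffices. For tails as in Assumption 2.3 with $2<\nu<(d+1)/2$, the size tends to one for every fixed $\varepsilon$ and every multiplier law in Assumption 2.1.

Permutation calibration keeps the level by exchangeability, but we have not studied its power. We have also not treated the critical indices $\nu=(d+1)/2$ and $\nu=(d+5)/2$, the range $\nu\le2$, or data-dependent regularization.

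## Appendix A. Proofs of the main results

The optimal coupling depends on the cost only through $u\cdot x/\varepsilon$. Dividing the data by $\varepsilon$ and setting the regularization to one therefore divides both statistics by $\varepsilon^2$. We take $\varepsilon=1$ throughout.

### A.1 Proof of Lemma 3.1

All integrals in this proof are against $\mathfrak m=\mu/w$. Put $\chi(u)=e^{u\cdot x-|x|}$ and $p_t=q_{x,tw}$. For $t<1/w$ we can write $p_t=z_t\chi/(1+z_t\chi)$, and $\int p_t=t$. Define
$$G(t)=\int(p_t-p_1)^2,\qquad \kappa=\tfrac12\int p_1p_2\le\tfrac12 .$$
Let $J(t)=\int p_t(tp_1-p_t)$ for $1\le t<1/w$, and let $J(t)=0$ otherwise. We prove that $J\ge0$ and
$$G(t)\le G(0)+\kappa\,t(t-2)-J(t)\qquad(t\ge0).\tag{1}$$
The lemma then follows from $\mathbb E\,\xi(\xi-2)=0$.

For $0<s<t<1/w$, the ratio
$$p_s/p_t=z_s/z_t+(1-z_s/z_t)\,p_s\tag{2}$$
increases with $\chi$. Chebyshev's association inequality under the law $p_t\mathfrak m/t$ gives
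$$\frac1s\int gp_s\ge\frac1t\int gp_t\quad\text{for every bounded nondecreasing function $g$ of }\chi.\tag{3}$$

*The case $t\ge1$.* For $t<1/w$, (3) with $g=p_t$ gives $J(t)\ge0$. Moreover,
$$G(t)-G(0)=(t-2)\int p_1p_t-J(t).$$
By (3) with $g=p_1$, we have $\int p_1p_t\ge\kappa t$ for $t\le2$, and the reverse inequality for $t\ge2$. This proves (1) for $t<1/w$. It extends to $t\ge1/w$, because $G$ is continuous and is constant there, while $t(t-2)$ increases.

*The case $0<t<1$.* Put $\omega=\int p_t(1-p_1)$, so that $\int p_1(1-p_t)=1-t+\omega$. By (3),
$$\omega\le t(1-\kappa),\qquad\int p_1(1-p_1)\le1-\kappa .$$
The functions $p_t(1-p_1)$ and $p_1(1-p_t)$ are proportional. Hence, by Cauchy–Schwarz,
$$\omega(1-t+\omega)=\Big(\int\sqrt{p_t(1-p_t)\,p_1(1-p_1)}\Big)^2\le(1-\kappa)\int p_t(1-p_t).$$
It follows that
$$G(0)-G(t)=t-2\omega+\int p_t(1-p_t)\ge t-2\omega+\frac{\omega(1-t+\omega)}{1-\kappa}.$$
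For $0\le\omega\le t(1-\kappa)$, the derivative of the right side in $\omega$ is at most $(1-t)\{(1-\kappa)^{-1}-2\}\le0$. Its value at $\omega=t(1-\kappa)$ is $\kappa t(2-t)$. This proves (1). ∎

We also record a lower bound on $J$. Since $p_t\le(z_t/z_1)p_1$ for $t\ge1$, we have $z_t\ge tz_1$. Write $J(t)$ as a covariance of $p_t$ and $p_1/p_t$ under $p_t\mathfrak m$, and use (2). For $2\le t<1/w$, this gives
$$J(t)\ge\frac14\iint p_t(u)p_t(u')\{p_t(u)-p_t(u')\}\{p_1(u)-p_1(u')\}\,d\mathfrak m(u)\,d\mathfrak m(u'),\tag{4}$$
and the integrand is nonnegative.

### A.2 Auxiliary results for Theorem 4.1

**Kernels.** For a unit vector $\theta$, put
$$[x]=1+|x|,\qquad k(u,x)=[x]^ae^{u\cdot x-|x|},\qquad \mathrm{Cap}(\theta,t)=\{u\in\mathbb B:1-u\cdot\theta\le t\}.$$
Points of $\mathrm{Cap}(\theta,t)$ satisfy $|u-\theta|^2\le2t$. Under $U$, the variable $1-u\cdot\theta$ has density
$$\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma(a)}\{t(2-t)\}^{a-1},\qquad0<t<2.\tag{5}$$
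Thus $U(\mathrm{Cap}(\theta,t))\asymp t^a$ for $t\le2$, and $\int k(u,x)\,dU(u)\asymp1$. Let $c_1=\inf_x\int k(u,x)\,dU(u)>0$.

The average of $e^{u\cdot x-|x|}$ over the direction of $x$ increases with $|u|$, and at $|u|=1$ it is $O([x]^{1-a})$. Under Assumption 2.3, therefore,
$$\sup_u\int_{s<|x|\le s'}[x]^jk(u,x)\,dP(x)\lesssim\int_s^{s'}(1+t)^{j-\nu}\,dt.\tag{6}$$

**The Schrödinger system.** A coupling is optimal if and only if its density relative to $\mu\otimes S$ is $e^{u\cdot x+f(u)+g(x)}$ with integrable $f,g$ (Nutz, 2021, Theorem 4.2). For compactly supported $S$, write this density as $K=A(x)k(u,x)/F(u)$. The functions $F$ and $A$ have positive continuous versions satisfying
$$F(u)=\int A(x)k(u,x)\,dS(x),\qquad\frac1{A(x)}=\int\frac{k(u,x)}{F(u)}\,d\mu(u)\tag{7}$$
for all $u$ and $x$, and $T_{\mu,S}=\int xK\,dS=\nabla\log F$. We normalize by $\int F^{-1}d\mu=1$. Then (7) gives
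$$e^{-2|x|}\le A(x)k(u,x)\le e^{2|x|}.\tag{8}$$

**Scales.** Assume now the hypotheses of Theorem 4.1. Write $V\prec V'$ if, for every $\eta>0$, the bound $V\le n^\eta V'$ holds with probability tending to one, simultaneously for all values of the free parameters. Write $s_n\ll s_n'$ if $s_n/s_n'=O(n^{-\eta})$ for some $\eta>0$. Put
$$R=n^{1/\max(a,\nu)},\quad\rho^2=\frac{R^{a+2-\nu}}n=\frac{b_n}n,\quad r=R^{1-\delta},\quad\ell=(\log n)^2,\quad\tau=\frac\ell r .$$
Fix $\delta>0$ so small that
$$r^{-2\nu}\ll\frac{r^{(a-\nu)_+}}n,\qquad r^{-\nu}\ll\rho^2,\qquad
\begin{cases}n\,r^{3-2\nu-a}\ll\rho^2&\text{if }\nu<a,\\ n^2r^{1-2\nu-a}\ll1&\text{if }\nu>a.\end{cases}\tag{9}$$
This is possible because each relation holds at $\delta=0$. Since $\delta>0$, we also have $r^a\ll n$ and $r^{a+2-\nu}/n\ll\rho^2$.

Let $S=\sum v_i\delta_{X_i}$ be any of $P_n,Q_m,P_n^*,Q_m^*$. Its weights are independent of the data and of $\mu$, and $\max v_i\prec1/n$. Call $i$ an *outlier* if $|X_i|>r$, and put
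$$\theta_i=X_i/|X_i|,\qquad D_i=\mathrm{Cap}(\theta_i,2\tau).$$
Let $O$ be the set of outliers in the sample defining $S$. Let $S^\circ$ be the restriction of $S$ to $\{|x|\le r\}$.

**Lemma A.1 (Concentration).**

(a) For deterministic $s=s_n\ge1$, $\ \sup_u\int_{|x|>s}k\,dS^\circ\le Cs^{1-\nu}+o_{\mathbb P}(1)$.

(b) $M:=\sup_u\int[x]^2k\,dS^\circ\prec r^{\min(2,\,a+2-\nu)}$.

(c) For unit $\theta$ and $t\ge\tau$, $\ \sum_{i\in O:\,|\theta_i-\theta|^2\le8t}v_i\prec r^{-\nu}t^{a-1}+1/n$.

(d) Let $0<g\le Ck$ be deterministic, with $\log g(u,\cdot)$ being $C$-Lipschitz. Then $|\int g(u,x)\,d(\mu-U)(u)|\prec([x]^a/n)^{1/2}$ for $[x]^a\le n$. Moreover, with probability tending to one, $\mu(\mathrm{Cap}(\theta_i,\tau))\gtrsim\tau^a$ for all $i$.

*Proof.* Condition on the weights, and let $v=\max v_i$. For $0\le g\le b$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,
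$$\Big|\int g\,d(S-P)\Big|\lesssim\Big(\ell vb\int g\,dP\Big)^{1/2}+\ell vb .$$
In particular, $\int g\,dS\lesssim\int g\,dP+\ell vb$. These bounds survive a union over polynomially many functions.

For (a) and (b), use (6), the bound $k\le[x]^a$, and a $1/r$-net in $u$. Moving to the net changes $k$ by at most a factor $e$. This gives (a), because $r^a\ll n$. It also gives $M\prec r^{(3-\nu)_+}+r^{a+2}/n$, and (b) follows from $n\ge r^{\max(a,\nu)}$.

For (c), the corresponding set has $P$-measure $O(r^{-\nu}t^{a-1})$. Use a $1/n$-net in $\theta$ and dyadic values of $t$.

For (d), apply the same inequality to the reference points. Use a $1/n$-net in $x$ for the first claim. For the second, condition on the data and use $\tau^{-a}\ll n$. ∎

The next lemma bounds the potentials and confines each outlier to its cap. Write
$$F=F^\circ+\sum_{i\in O}F_i,\qquad F^\circ=\int Ak\,dS^\circ,\qquad F_i=v_iA(X_i)k(\cdot,X_i).$$
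From now on $p_i=F_i/F$ and $p=\sum_{i\in O}p_i$. By (7), $\int p_i\,d\mu=v_i$.

**Lemma A.2 (Localization).**

(a) Let $\mu=U$, and let $S$ be any compactly supported law with $S(|x|\le L)\ge1/2$ and $\sup_u\int_{|x|>L}k\,dS\le c_1/4$. Then $F\asymp1$ and $A\asymp1$, with constants depending only on $d$ and $L$.

(b) For the four random measures above, with probability tending to one, $F^\circ\asymp1$ on $\mathbb B$, $A\asymp1$ on $\{|x|\le r\}$, and $F_i\le e^{-\ell}$ off $D_i$ for all $i\in O$. Moreover,
$$\int k(u,x)p(u)\,d\mu(u)\prec[x]r^{-\nu}+[x]^a/n\qquad(|x|\le r).\tag{10}$$

*Proof.* We prove (b) by a sweeping argument, as in maximum principles. By Lemma A.1(a), we can fix $L$ such that $S^\circ$ satisfies the two inequalities in (a) with probability tending to one. By (8), the function $F^c=\int_{|x|\le L}Ak\,dS$ lies between $e^{-2L}/2$ and $e^{2L}$.

Put $\bar A=4e^{2L}/c_1$. Let $\sigma$ be the largest number in $(0,1]$ such that
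$$\sigma A(x)\le\bar A\quad(L\le|x|\le r),\qquad \sigma F_i(u)\le e^{|X_i|(\tau-1+u\cdot\theta_i)}\quad(i\in O).\tag{11}$$
In the second constraint, the ratio of the two sides does not depend on $u$. Define
$$B=F^c+\sigma(F^\circ-F^c),\qquad\tilde F=B+\sigma\sum_{i\in O}F_i,\qquad\tilde p_i=\sigma F_i/\tilde F,\qquad\tilde p=\sum_{i\in O}\tilde p_i .$$
Then $e^{-2L}/2\le B\le2e^{2L}$ and $\tilde F\ge\sigma F$. Hence $\int\tilde p_i\,d\mu\le v_i$. By (11), $\tilde p_i\lesssim e^{-\ell}$ off $D_i$.

If $t\ge2\tau$ and $D_i$ meets $\mathrm{Cap}(\theta,t)$, then $|\theta_i-\theta|^2\le8t$. Lemma A.1(c) thus yields
$$\int_{\mathrm{Cap}(\theta,t)}\tilde p\,d\mu\prec r^{-\nu}t^{a-1}+1/n\qquad(t\ge2\tau).\tag{12}$$
For $|x|\le r$, take $\theta$ in the direction of $x$ and $t=4\ell/[x]$. If $|x|<1$, the cap is all of $\mathbb B$. Otherwise $k(\cdot,x)\le[x]^ae^{-2\ell}$ off the cap. So (10) holds with $\tilde p$ in place of $p$. In particular, $\int k\tilde p\,d\mu=o_{\mathbb P}(1)$ uniformly in $|x|\le r$.

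Suppose that $\sigma<1$. Then some constraint in (11) is an equality. If $\sigma A(x)=\bar A$, then (7) and Lemma A.1(d) give
$$1\ge\bar A\int\frac k{\tilde F}\,d\mu=\bar A\int\frac{k(1-\tilde p)}B\,d\mu\ge\frac{\bar A\{c_1-o_{\mathbb P}(1)\}}{2e^{2L}}=2-o_{\mathbb P}(1).$$
If instead the constraint for an outlier $i$ is an equality, then $\sigma F_i\ge1$ on $\mathrm{Cap}(\theta_i,\tau)$, so $\tilde p\gtrsim1$ there. Lemma A.1(d) and (12) then give $\tau^a\prec r^{-\nu}\tau^{a-1}+1/n$, although both terms on the right are $\ll\tau^a$.

Both cases are impossible with probability tending to one. So $\sigma=1$ and $\tilde p=p$. This gives the bounds on $F^\circ$ and $F_i$, the bound (10), and $A\le\bar A$ on $\{L\le|x|\le r\}$. For $|x|\le L$, (8) gives $A\le e^{4L}$. The lower bound on $A$ follows from (7), $F\ge e^{-2L}/2$ and Lemma A.1(d).

For (a), take $r\ge L$ so large that there are no outliers. The argument is then deterministic and gives $F\asymp1$. By (7), $A\asymp1$ everywhere. ∎

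The last lemma adapts the strong concavity argument of Rigollet and Stromme (2025). It needs a lower bound on the kernel only on a fixed ball.

**Lemma A.3 (Stability).** Let $\mu'$ and $S'$ be finite measures with $S'(|x|\le L)\ge1/2$. Let $K>0$ satisfy $\int K\,dS'=1$, $\int K\,d\mu'=1$, and $K\ge1/C$ for $|x|\le L$. Suppose that $K=K_0e^{\phi(u)+\psi(x)}$, where $|\phi|,|\psi|\le C$ and $\int\phi\,d\mu'=0$. Put $e_1=\int K_0\,dS'-1$ and $e_2=\int K_0\,d\mu'-1$. Then, with constants depending only on $C$,
$$\|\phi\|_{\mu'}^2\lesssim\mathcal E:=\iint K(\phi+\psi)^2\,d\mu'dS'\lesssim\|e_1\|_{\mu'}^2+\|e_2\|_{S'}^2 .$$

*Proof.* Restricting the integral to $|x|\le L$ and using $\int\phi\,d\mu'=0$ gives the first inequality. Next,
$$\|\psi\|_{S'}^2=\iint K\psi^2\le2\mathcal E+2\|\phi\|_{\mu'}^2\lesssim\mathcal E .$$
Finally, since $\phi+\psi$ is bounded,
$$\mathcal E\lesssim\iint(K-K_0)(\phi+\psi)=-\int\phi e_1\,d\mu'-\int\psi e_2\,dS'\lesssim\mathcal E^{1/2}(\|e_1\|_{\mu'}+\|e_2\|_{S'}).\qquad∎$$

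### A.3 Proof of Theorem 4.1

*Step 1: an envelope.* Let $Z(x)=\int e^{u\cdot x-|x|}d\mu(u)$, and let $Z_U(x)\asymp[x]^{-a}$ be its value for $\mu=U$. Put
$$h_i=|X_i|^2w_i\min\{1,w_i/Z(X_i)\}.$$
Writing $q_{x,w}=z\chi/(1+z\chi)$ with $\chi=e^{u\cdot x-|x|}\le1$ shows that $w\ge Z(x)z/(1+z)$. Hence
$$q_{x,w}\le\min\{1,w/Z(x)\}.\tag{13}$$
The profiles increase with $w$. Bounding the squared $L^2$ norm by the product of the $L^1$ and supremum norms, we obtain
$$|X_i|^2\|q_{X_i,sw_i}-q_{X_i,tw_i}\|_\mu^2\le|s-t|\max(1,s,t)\,h_i,\qquad G_i(t)\le(1+t)^2h_i.\tag{14}$$
By Chebyshev's inequality, $\mathbb P(Z(x)<Z_U(x)/2)\lesssim[x]^a/n$. Therefore
$$\mathbb E[h_i\mid X_i]\lesssim n^{-1}|X_i|^2\min\{1,[X_i]^a/n\}.$$
Integrate against $P$. When $\nu>a$, first restrict to $|X_i|\le HR$ for a large constant $H$, which holds for all $i$ with probability $1-O(H^{-\nu})$. This gives
$$\sum_i(1+\xi_i)^2h_i=O_{\mathbb P}(\rho^2),\qquad\sum_{|X_i|\le r}(1+\xi_i)^2h_i=O_{\mathbb P}\Big(\frac{r^{a+2-\nu}}n\Big)=o_{\mathbb P}(\rho^2).\tag{15}$$

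*Step 2: the observations with $|X_i|\le r$.* Let $K_0$ and $T_0$ be the coupling density and the map from $U$ to $P(\cdot\mid|x|\le r)$. By (6) and Lemma A.2(a), $K_0\asymp k$ and $|T_0|\lesssim1$, uniformly in $n$. By (7), $\log K_0$ is $2$-Lipschitz in $x$.

Put $\mu'=(1-p)\mu$, $K^\circ=Ak/F^\circ$ and $T^\circ=\int xK^\circ dS^\circ$. Since $1-p=F^\circ/F$, we have $\int K^\circ dS^\circ=1$ and $\int K^\circ d\mu'=1$. Also,
$$T_{\mu,S}-T_0=(1-p)(T^\circ-T_0)-pT_0+\sum_{i\in O}X_ip_i.\tag{16}$$
By Lemma A.2(b), Lemma A.3 applies to $\mu',S^\circ,K^\circ$ and $K_0$.

Let $e_3=\int xK_0\,dS^\circ-T_0$. Given the weights and $\mu$, both $e_1(u)$ and $e_3(u)$ are sums of independent terms, with total mean $O(r^{-\nu})$. Integrate their variances in $u$, using $\mathbb E\int k^2d\mu\lesssim[x]^a$. Markov's inequality and (9) give
$$\|e_1\|_\mu^2\prec r^{(a-\nu)_+}/n,\qquad\|e_3\|_\mu^2\prec r^{a+2-\nu}/n .$$
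By Lemma A.1(d) and (10), $|e_2(x)|\prec([x]^a/n)^{1/2}+[x]r^{-\nu}$ for $|x|\le r$. Hence $\|e_2\|_{S^\circ}^2\prec r^{(a-\nu)_+}/n$, and $\mathcal E$ satisfies the same bound.

Since $|K^\circ-K_0|\lesssim K^\circ|\phi+\psi|$, Cauchy–Schwarz in $x$ and Lemma A.1(b) yield
$$\|(1-p)(T^\circ-T_0)\|_\mu^2\le\|T^\circ-T_0\|_{\mu'}^2\lesssim\|e_3\|_\mu^2+M\mathcal E\prec r^{a+2-\nu}/n\ll\rho^2 .$$
Also $\|pT_0\|_\mu^2\lesssim\sum_{i\in O}v_i=O_{\mathbb P}(r^{-\nu})$. The first two terms on the right of (16) are therefore $o_{\mathbb P}(\rho)$ in $L^2(\mu)$.

*Step 3: overlapping caps.* Call an outlier $i$ *isolated* if $D_i$ meets the cap of no other outlier from either sample. Given $X_i$, an outlier fails to be isolated with probability $O(nr^{-\nu}\tau^{a-1})$.

If $\nu>a$, then (9) shows that all outliers are isolated with probability tending to one. If $\nu<a$, use (9) and $\int_{|x|>r}|x|^2dP\lesssim r^{2-\nu}$. In both cases,
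$$\sum_{\text{non-isolated outliers}}(1+\xi_i)w_i|X_i|^2=o_{\mathbb P}(\rho^2).$$
For any set of outliers, $|\sum X_ip_i|^2\le\sum|X_i|^2p_i$, because $p\le1$. Also $G_i(t)\le(1+t)w_i|X_i|^2$. So the non-isolated outliers are negligible both in (16) and in the sums of the theorem.

*Step 4: isolated outliers.* Put $t_i=1$ if $S$ is unweighted and $t_i=\xi_i$ otherwise, so that $v_i=(1+o_{\mathbb P}(1))t_iw_i$. All $o_{\mathbb P}(1)$ terms in this step are uniform in $i$ and $u$. We may assume that $\max|X_i|\le n$.

By Lemmas A.1(a) and A.2(b), the points with $r^{1/4}<|x|\le r$ contribute $o_{\mathbb P}(1)$ to $F^\circ$. The logarithm of the remaining part is $r^{1/4}$-Lipschitz, and $r^{1/4}\sqrt\tau\to0$. Hence, for isolated $i$,
$$F=(1+o_{\mathbb P}(1))\{F^\circ(\theta_i)+F_i\}\quad\text{on }D_i .$$
The function $F_i/\{F^\circ(\theta_i)+F_i\}$ is a logistic profile, say $q_{X_i,s_iw_i}$. Both it and $p_i$ are $O(e^{-\ell})$ off $D_i$. Thus, on all of $\mathbb B$,
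$$|p_i-q_{X_i,s_iw_i}|\le o_{\mathbb P}(1)\,q_{X_i,s_iw_i}+Ce^{-\ell}.$$
Integration gives $|s_i-t_i|\le o_{\mathbb P}(1)(1+t_i)$. With $q_i=q_{X_i,t_iw_i}$, (14) now gives
$$|X_i|^2\|p_i-q_i\|_\mu^2\le o_{\mathbb P}(1)(1+t_i)^2h_i+Cn^2e^{-2\ell}.\tag{17}$$

Since $t_iw_i\prec1/n\ll\tau^a$, Lemma A.1(d) shows that $q_i<1/2$ somewhere in $\mathrm{Cap}(\theta_i,\tau)$. Off $D_i$, the log-odds of $q_i$ are smaller by at least $|X_i|\tau\ge\ell$. So $q_i\le e^{-\ell}$ there.

The caps of isolated outliers are disjoint, and $e^{-\ell}$ decays faster than every power of $n$. Summing (17), and using (15) and Steps 2–3, we obtain
$$\Big\|T_{\mu,S}-T_0-\sum_{i\in O\text{ isolated}}X_i\,q_{X_i,t_iw_i}\Big\|_\mu=o_{\mathbb P}(\rho).$$
Insert these four expansions into $\mathcal T$ and $\mathcal T^*$. The map $T_0$ cancels. Cross terms between different outliers are negligible, again because their caps are disjoint. By (14), (15) and Step 3, the diagonal sums are $O_{\mathbb P}(\rho^2)$, and extending them to all indices changes them by $o_{\mathbb P}(\rho^2)$. Since $n\rho^2=b_n$, the theorem follows. ∎

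### A.4 Proof of Theorem 4.2

Here $R^a=n$ and $\rho^2=R^{2-\nu}$. Since $2<\nu<a$, we have $\max h_i=O_{\mathbb P}(n^{2/\nu-1})=o_{\mathbb P}(\rho^2)$. By (14) and (15), the conditional variance of $\sum G_i(\xi_i)$ is at most $C\max h_i\sum h_i=o_{\mathbb P}(\rho^4)$.

Theorem 4.1 and (1) therefore give
$$\mathcal T-\mathcal T^*\ge\frac{nm}{n+m}\sum_iw_i|X_i|^2\,\mathbb E^*J_i(\xi_i)-o_{\mathbb P}(b_n),\tag{18}$$
where $J_i\ge0$ is the function $J$ for $x=X_i$ and $w=w_i$. Since $\mathbb E\,\xi(\xi-2)=0$ and $\mathbb E\,\xi=1$, there is $t_0$ with $\mathbb P(2\le\xi\le t_0)>0$.

Consider the indices $i\le n$ with $R<|X_i|\le2R$. With probability tending to one, their number is of order $nR^{-\nu}\to\infty$. For such an index, put $y(u)=|X_i|-u\cdot X_i$ and $\mathfrak m=n\mu$. For a large constant $H$, call $i$ *good* if
$$\mathfrak m(y\le H)\ge2t_0,\qquad\mathfrak m(2H\le y\le3H)\ge1,\qquad\int e^{-y}d\mathfrak m\le H .$$
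Condition on the data. By (5), for large $n$ the first two quantities have means of order $H^a$ and variances $O(H^a)$, while the third has mean $O(1)$. So each index is good with probability at least $1-C/H$. By Markov's inequality, at least half of them are good with probability at least $1-2C/H$.

Let $i$ be good and $2\le t\le t_0$, and use the notation of Section A.1. The third condition gives $z_1\ge1/H$, because $1\le z_1\int e^{-y}d\mathfrak m$. The first gives $z_t\le e^H$, since otherwise $p_t>1/2$ on a set of mass at least $2t_0$.

Thus $z_1,z_t\in[1/H,e^H]$. By compactness, the integrand in (4) is bounded below on $\{y(u)\le H\}\times\{2H\le y(u')\le3H\}$ by a positive constant depending only on $H$. Hence $\mathbb E^*J_i(\xi_i)\ge c(H)>0$.

The sum in (18) is then at least a positive multiple of $nR^{-\nu}\cdot R^2/n=\rho^2$. So, for some $c'(H)>0$,
$$\liminf_n\mathbb P\big(\mathcal T-\mathcal T^*>c'(H)\,b_n\big)\ge1-2C/H .$$
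As $H$ is arbitrary, $\mathcal T/b_n$ is bounded away from zero in probability, and $\mathbb P(\mathcal T^*\ge\mathcal T)\to0$. The upper bound on $\mathcal T$ is part of Theorem 4.1. Finally, $\mathbb P^*(\mathcal T^*\ge\mathcal T)\to0$ in probability, and the test rejects whenever this quantity is below $\alpha$. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.4

The size statement rests on the following bound.

**Lemma A.4.** Let $\xi_i$ be independent standard exponential variables, and put $Y_i=\xi_i(\xi_i-2)$. For finitely many numbers $y_i\ge0$, not all zero, $\mathbb P(\sum y_iY_i>0)\ge0.0508$.

*Proof.* We have $\mathbb EY_i=0$, $\mathbb EY_i^2=8$ and $\mathbb EY_i^4=13824=216\cdot8^2$. Normalize so that $y_1=\max y_i=1$. Put $V=\sum_{i\ge2}y_iY_i$ and $W=Y_1+V$.

Suppose first that $\sum_{i\ge2}y_i^2\le110$. With $v=\sqrt{1+y}$, the density of $Y_1$ at $y$ is $e^{-1}\cosh(v)/v$ for $v<1$ and $e^{-1-v}/(2v)$ for $v>1$. It decreases, so $\mathbb P(Y_1>y)$ is convex on $[-1,\infty)$. Its tangent at $y=3$ is $g(y)=c(7-y)$, where $c=e^{-3}/4$. For all real $y$, therefore,
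$$\mathbb P(Y_1>y)\ge\min\{1,g(y)\}\ge g(y)-g(y)^2/4 .$$
Taking $y=-V$ and averaging gives $\mathbb P(W>0)\ge7c-c^2(49+880)/4>0.0511$.

Otherwise $\sum y_i^4\le(\sum y_i^2)^2/111$, so $\mathbb EW^4\le(3+213/111)(\mathbb EW^2)^2$. We use the fourth moment method (Berger, 1997). Since $\mathbb EW=0$, Cauchy–Schwarz and Hölder's inequality give
$$\mathbb P(W>0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}>0.0508 .\qquad∎$$

**Proof of Theorem 4.3.** Now $\max|X_i|=O_{\mathbb P}(R)$ and $R^a\ll n$. By Lemma A.1(d), $Z(x)=(1+o_{\mathbb P}(1))Z_U(x)$ uniformly for $|x|\le2\max|X_i|$. By (13), the profiles $q_{X_i,tw_i}$ with $t\in\{1,\xi_i\}$ are uniformly $o_{\mathbb P}(1)$. The identity $q=z\chi(1-q)$ then gives
$$q_{X_i,tw_i}(u)=(1+o_{\mathbb P}(1))\,tw_i\,e^{u\cdot X_i-|X_i|}/Z(X_i).$$
By (5), $Z_U(x)\sim2^{a-1}\pi^{-1/2}\Gamma(d/2+1)|x|^{-a}$ as $|x|\to\infty$. Hence $Z_U(2x)/Z_U(x)^2\sim\gamma_d|x|^a$. Uniformly over outliers and $t\in\{0,\xi_i\}$, it follows that
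$$G_i(t)=\gamma_dw_i^2|X_i|^{a+2}\{(t-1)^2+o_{\mathbb P}(1)(1+t)^2\}.$$
Put $y_i=\frac{nm}{n+m}\gamma_dw_i^2|X_i|^{a+2}$. As in (15), $\sum(1+\xi_i)^2y_i=O_{\mathbb P}(b_n)$, and the non-outliers contribute $o_{\mathbb P}(b_n)$. Theorem 4.1 becomes
$$\mathcal T=\sum_iy_i+o_{\mathbb P}(b_n),\qquad\mathcal T^*-\mathcal T=\sum_iy_i\,\xi_i(\xi_i-2)+o_{\mathbb P}(b_n).\tag{19}$$

We have $P(|x|^{a+2}>t)\sim c_Pt^{-\beta}$ with $0<\beta<1$. By LePage, Woodroofe and Zinn (1981),
$$(c_Pn)^{-1/\beta}\sum_{i\le n}|X_i|^{a+2}\rightsquigarrow\sum_{k\ge1}(E_1+\dots+E_k)^{-1/\beta},$$
and the limit is strictly $\beta$-stable. Adding the independent second sample and restoring $\varepsilon$ gives the stated limit.

Now let the multipliers be exponential, and put $W=\sum y_iY_i$. Condition on all multipliers except the one with the largest coefficient. For $\eta>0$, this gives
$$\mathbb P^*(0<W\le\eta b_n)\le\sup_y\mathbb P^*\big(y<Y_1\le y+\eta b_n/\max y_i\big).$$
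The law of $Y_1$ is continuous, and $b_n/\max y_i=O_{\mathbb P}(1)$. Combining Lemma A.4 with (19), and letting $\eta\downarrow0$, we obtain
$$\mathbb P^*(\mathcal T^*>\mathcal T)\ge0.0508-o_{\mathbb P}(1).$$
The test does not reject when the left side exceeds $\alpha$. ∎

**Proof of Corollary 4.4.** The first claim follows from Theorem 4.3 and the definition of contiguity.

For the second, translating the second sample by $\Delta_n$ adds $\Delta_n$ to both $T_{\mu,Q_m}$ and $T_{\mu,Q_m^*}$. So $\mathcal T^*$ is unchanged. If $n|\Delta_n|^2=o(b_n)$, then $\mathcal T$ changes by $o_{\mathbb P}(b_n)$, so (19) and the argument after it still apply. If $n|\Delta_n|^2/b_n\to\infty$, then $\mathcal T/b_n\to\infty$ in probability, while $\mathcal T^*=O_{\mathbb P}(b_n)$. Finally, $(b_n/n)^{1/2}=n^{(d+5)/(4\nu)-1}$. ∎

### A.6 Proof of Theorem 4.5

We linearize the Schrödinger system as in the compact case (Goldfeld et al., 2024; Ma, Liu and Zhuang, 2026, Appendix B). Lemma A.2(a) replaces compactness.

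Choose $L$ with $P(|x|\le L)>3/4$ and $\int_{|x|>L}[x]^adP<c_1/8$. Lemma A.2(a) applies to $P(\cdot\mid|x|\le j)$ for every $j\ge L$. The corresponding functions $\log F$ are uniformly bounded, and their gradients are $O(\int[x]^{a+1}dP)$. By the Arzelà–Ascoli theorem and dominated convergence, a subsequential limit solves (7) for $P$. The optimal density $K_0$ for $(U,P)$ therefore satisfies $K_0\asymp k$.

Let $S$ be any of the four random measures, with optimal density $K$. By the law of large numbers, Lemma A.2(a) applies to $S$ with probability tending to one. Write $K=K_0e^{\phi+\psi}$ with $\int\phi\,dU=0$.

In Lemma A.3 we have $e_2=0$. Also $\|e_1\|_U=O_{\mathbb P}(n^{-1/2})$, because $\|K_0(\cdot,x)\|_U^2\lesssim[x]^a$. Hence $\|\phi\|_U=O_{\mathbb P}(n^{-1/2})$. The Lipschitz constant of $\phi$ is $O_{\mathbb P}(1)$, so $\|\phi\|_\infty=o_{\mathbb P}(1)$.

On $L^2(U)$, define
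$$\mathcal B_xf=K_0(\cdot,x)\Big\{f-\int K_0(v,x)f(v)\,dU(v)\Big\},\qquad\mathcal A=\int\mathcal B_x\,dP,\qquad\mathcal A'=\int x\,\mathcal B_x\,dP .$$
Each $\mathcal B_x$ is self-adjoint, takes values in the mean-zero functions, and has norm $O([x]^a)$. The map $x\mapsto\mathcal B_x$ is norm-continuous. The form $\langle\mathcal B_xf,f\rangle$ is the variance of $f$ under $K_0(\cdot,x)U$. Since $K_0\gtrsim1$ for $|x|\le L$, the operator $\mathcal A$ is boundedly invertible on mean-zero functions.

Expanding $K=K_0e^\phi/\int K_0e^\phi dU$ gives
$$\|K(\cdot,x)-K_0(\cdot,x)-\mathcal B_x\phi\|_U\lesssim[x]^a\|\phi\|_\infty\|\phi\|_U .$$
Integrate against $dS$ and $x\,dS$, and apply the Banach-space law of large numbers to $\mathcal B_x$ and $x\mathcal B_x$. In $L^2(U)$, this yields
$$\mathcal A\phi=-e_1+o_{\mathbb P}(n^{-1/2}),\qquad T_{U,S}-T_{U,P}=\int xK_0\,d(S-P)+\mathcal A'\phi+o_{\mathbb P}(n^{-1/2}).$$
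Therefore
$$T_{U,S}-T_{U,P}=\int\Lambda\,d(S-P)+o_{\mathbb P}(n^{-1/2}),\qquad\Lambda(x)=xK_0(\cdot,x)-\mathcal A'\mathcal A^{-1}\{K_0(\cdot,x)-1\}.$$

We have $\|\Lambda(x)\|_U^2\lesssim[x]^{a+2}$, which is $P$-integrable. Put $\Lambda_i=\Lambda(X_i)-\int\Lambda\,dP$. The Hilbert-space central limit theorem gives $n^{-1/2}\sum_{i\le n}\Lambda_i\rightsquigarrow\mathbb G$. Its multiplier version gives the same limit for $n^{-1/2}\sum_{i\le n}(\xi_i-1)\Lambda_i$, conditionally on the data (Ledoux and Talagrand, 1991, Chapter 10). The latter sum differs from $\sqrt n\int\Lambda\,d(P_n^*-P_n)$ by $o_{\mathbb P}(1)$.

Combining the two independent samples, $\mathcal T\rightsquigarrow\|\mathbb G\|_U^2$, and $\mathcal T^*$ has the same conditional limit in probability. Since $\int\Lambda(x)(u)\,dU(u)=x$ and $P$ is not a Dirac measure, $\mathbb G$ is nonzero. The distribution function of $\|\mathbb G\|_U^2$ is then continuous and strictly increasing on $[0,\infty)$. So the bootstrap quantile is consistent, and the rejection probability tends to $\alpha$. ∎
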